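# The Critical Discount Factor of PID Accelerated Value Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

PID Value Iteration can be much faster than the conventional Value Iteration, but the known tests for its convergence on control problems are either only necessary or only sufficient. We ask, for fixed gains, up to which discount factor it converges on every finite MDP. We determine this threshold and give a hierarchy of linear programs that computes it to any accuracy. Below the threshold, the algorithm converges at a geometric rate that does not depend on the MDP. Above it, the algorithm cycles on some MDP. If it is still stable on a one-state problem, its convergence is moreover undecidable. In general, the threshold is given neither by eigenvalues nor by the joint spectral radius. In particular, there is an open set of PD gains that solve every policy evaluation problem at every discount factor, and yet cycle on a control problem.

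## 1 Introduction

Value Iteration (VI) solves every discounted Markov Decision Process (MDP), but its error may decay as slowly as $\gamma^k$. Farahmand and Ghavamzadeh [2021] proposed to speed it up by feeding the Bellman residual to a PID controller. For policy evaluation (PE), the resulting PID VI algorithm is a linear system, and eigenvalues decide whether it converges.

For control, the system is nonlinear, and two tests are available. Stability on every Markov chain is necessary for convergence on every MDP, since a chain is an MDP with one action. A joint spectral radius below one is sufficient. The second test, however, lets an adversary choose the policies, whereas the algorithm chooses them greedily.

Gains are often selected when the discount factor is known but the MDP is not. This suggests our question: *for fixed gains, up to which discount factor does PID VI solve every control problem?*

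We write PID VI as a filter applied to Bellman backups in Section 2. In Section 3, we show that the answer is the reciprocal of the rate at which maximization and filtering can together amplify an oscillation. We also show how to compute this rate. Section 4 proves that both linear tests can give the wrong threshold. Section 5 shows that convergence is undecidable above the threshold, and that any gains giving a threefold acceleration operate there. Section 6 works out some examples. The proofs are in the appendices.

## 2 PID Value Iteration as a Filter

Consider a finite MDP with rewards $r$, transition kernel $\mathcal P$, and discount factor $0<\gamma<1$. Its Bellman optimality operator is
$$(TV)(x)=\max_a\Big\{r(x,a)+\gamma\sum_y\mathcal P(y|x,a)V(y)\Big\},$$
with fixed point $V^*$ and residual $\mathrm{BR}(V)=TV-V$. Unmarked norms are supremum norms. PID VI with scalar gains starts from $V_{-1}=V_0=z_0=0$ and iterates
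$$\begin{aligned}z_{k+1}&=\beta z_k+\alpha\,\mathrm{BR}(V_k),\\ V_{k+1}&=V_k+\kappa_p\mathrm{BR}(V_k)+\kappa_Iz_{k+1}+\kappa_d(V_k-V_{k-1}).\end{aligned}\tag{1}$$
The functions $Q_k=r+\gamma\mathcal PV_k$ follow the action-value form of the algorithm, started at $Q_0=r$. For P and PD controllers we set $\kappa_I=\beta=0$.

A *signal* is a sequence indexed by $\mathbb Z$ that is bounded as $k\to-\infty$. Let $w$ be the delay, $(wV)_k=V_{k-1}$. Put $Y_k=TV_k$ for $k\ge0$, and $Y_k=V_k=0$ for $k<0$. Eliminating $z$ from (1) gives $D(w)V=N(w)Y$, where
$$N(w)=w(\kappa_p+\alpha\kappa_I-\beta\kappa_pw),\qquad D(w)=(1-w)(1-\kappa_dw)(1-\beta w)+N(w).$$

We assume throughout that the gains are *admissible*: $D$ has no zero in the closed unit disc, and $\kappa_p+\alpha\kappa_I\ne0$. The first condition says that the error dynamics is stable when $\gamma=0$. The second says that the newest backup is used. Then
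$$V=GY,\qquad G(w)=\frac{N(w)}{D(w)}=\sum_{j\ge1}g_jw^j,\qquad g_1\ne0,\qquad\sum_jg_j=1.$$
The conventional VI is the case $G=w$. We write $\|g\|_1=\sum_j|g_j|$ and $\|G\|_\infty=\max_{|w|=1}|G(w)|\ge1$. We also fix $\theta\in(0,1)$ such that $\Gamma=\sum_j|g_j|\theta^{-j}$ is finite.

## 3 The Critical Discount Factor

A *Bellman map* is a map $S:\mathbb R^d\to\mathbb R^{d'}$ of the form
$$(Sv)(x)=\max_a\Big\{r(x,a)+\sum_yP(y|x,a)v(y)\Big\},$$
with finitely many actions and substochastic $P$. It acts on a signal at each time separately. A *cascade of depth $n$* is a composition $GS_n\cdots GS_1$, where the $S_i$ are Bellman maps of any compatible dimensions. Define
$$\operatorname{osc}(u)=\max_x\sup_{k,l}\,\big(u_k(x)-u_l(x)\big),\qquad \Lambda_n=\sup\operatorname{osc}(GS_n\cdots GS_1u),$$
where the last supremum is over all cascades and all $u$ with $\operatorname{osc}(u)\le1$. Set $\Lambda_0=1$.

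If $S$ is a Bellman map and $c>0$, so is $cS(\cdot/c)$. Hence $\Lambda_{n+m}\le\Lambda_n\Lambda_m$, and we may define
$$\Lambda=\lim_n\Lambda_n^{1/n}=\inf_n\Lambda_n^{1/n},\qquad\gamma_c=1/\Lambda.$$
We call $\gamma_c$ the *critical discount factor* of the gains. Proposition 3 below shows that $\Lambda\ge1$.

**Theorem 1 (Critical Discount Factor).**

*(a) If $\gamma<\gamma_c$, there are $C<\infty$ and $\rho<1$, depending only on the gains and $\gamma$, such that $\|V_k-V^*\|\le C\rho^k\|V^*\|$ on every finite MDP.*

*(b) If $\gamma>\gamma_c$, there is a finite MDP with two states $x$ and $o$ for which $(V_k(x)-V_k(o))_{k\ge3}$ is periodic and not constant.*

Thus, away from $\gamma=\gamma_c$, cycles are the only obstruction to convergence, and their absence gives a rate that is uniform in the numbers of states and actions.

The definition of $\Lambda$ involves arbitrarily many states and an unbounded time axis. We can remove both. For a set $\mathcal K$ of scalar $p$-periodic signals, let $\operatorname{Env}(\mathcal K)$ be the set of $p$-periodic $y$ such that
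$$\text{for every }t\text{ there is }v\in\mathcal K\text{ with }\quad y_s-y_t\ge v_s-v_t\quad\text{for all }s.$$
The witness $v$ stands for the value of the action that is greedy at time $t$. Define
$$\mathcal K_0=\{y:\operatorname{osc}(y)\le1\},\qquad\mathcal K_{n+1}=G\operatorname{Env}(\mathcal K_n),\qquad\Lambda_{n,p}=\max_{y\in\mathcal K_n}\operatorname{osc}(y).$$
With the witnesses as variables, all constraints are linear. So $\Lambda_{n,p}$ is the largest of the values of $p$ linear programs, with objectives $y_0-y_s$ and $O(p^{n+1})$ variables each.

**Theorem 2 (Computation).** *For every $n\ge1$ and every prime $p$,*
$$\frac{2}{p^2}\Lambda_{n,p}\ \le\ \Lambda^n\ \le\ \Lambda_{n,p}+2\Gamma^n\theta^{\lfloor p/2\rfloor}.$$

A prime $p$ of order $n$ makes the last term at most $1/2$. Then $\Lambda_{n,p}^{-1/n}$ approximates $\gamma_c$ with a certified relative error of $O(\log n/n)$. In particular, $\gamma_c$ is computable from rational gains.

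## 4 Comparison with the Linear Tests

Let $A_{\rm PID}(\pi)$ be the matrix of the PE error dynamics of a policy $\pi$, acting on $(e_k,e_{k-1},z_k)$, where $e_k=V_k-V^\pi$.

**Proposition 3.** *We have $1/\|g\|_1\le\gamma_c\le1/\|G\|_\infty$. Moreover:*

*(a) If $\gamma\|G\|_\infty<1$, then $A_{\rm PID}(\pi)$ is stable for every policy of every MDP. If $\gamma\|G\|_\infty>1$, it is unstable for some Markov chain.*

*(b) If $\gamma\|g\|_1>1$, there is an MDP for which $\{A_{\rm PID}(\pi)\}_\pi$ has joint spectral radius at least one.*

The upper bound is therefore the threshold for PE, and the joint spectral radius cannot certify all MDPs past the lower bound. Neither bound equals $\gamma_c$ in general.

**Theorem 4 (Separation).** *Consider PD VI with $0<\kappa_d<1$, and let $\bar\kappa=(1-\kappa_d)^2/(1+\kappa_d)$.*

*(a) If $0<\kappa_p\le\bar\kappa$, then $\|G\|_\infty=1$, so PE converges on every Markov chain for every $\gamma<1$. Nevertheless, $\gamma_c<1$ for all PD gains in a neighbourhood of $(\bar\kappa,\kappa_d)$.*

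*(b) If $\kappa_p=\kappa_d=1/3$, then*
$$\frac1{\|g\|_1}=\frac{13}{14}<\gamma_c<1=\frac1{\|G\|_\infty}.$$

In (a), the failure comes entirely from the maximization over actions, since every policy has stable error dynamics. Part (b) confirms the suspicion of Farahmand and Ghavamzadeh [2021, Appendix C] that arbitrary switching is a conservative model. It is conservative even for the worst MDP.

## 5 Beyond the Critical Discount Factor

Above $\gamma_c$, one might hope to test whether the MDP at hand is one of the good ones. No exact test exists.

**Theorem 5 (Undecidability).** *Let the gains and $\gamma\in(\gamma_c,1)$ be rational. Assume that the error dynamics of the one-state MDP is stable, that is, $D-\gamma N$ has no zero in the closed unit disc. Then there is a finite rational transition kernel such that no algorithm can decide, given rational rewards, whether $V_k\to V^*$.*

Substantial acceleration is possible only above $\gamma_c$.

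**Proposition 6.** *If $\gamma\le\gamma_c$, then for every policy of every MDP, the spectral radius of $A_{\rm PID}(\pi)$ exceeds $1-3(1-\gamma)$.*

Suppose that the gains shorten the effective horizon $1/(1-\gamma)$ by a factor of three on even one Markov chain. Then $\gamma>\gamma_c$. The stability assumption of Theorem 5 also holds, because every chain has the eigenvalue one.

**Remark 1.** We make no claim about convergence at $\gamma=\gamma_c$. The MDPs that we construct may be very large, and Theorem 5 concerns the zero initialization in (1).

## 6 Examples

**P Controller.** Here $G=\kappa_pw/(1-(1-\kappa_p)w)$. For $0<\kappa_p\le1$ we have $\|g\|_1=1$, so $\gamma_c=1$. For $1<\kappa_p<2$ we have $\|g\|_1=|G(-1)|$, so $\gamma_c=(2-\kappa_p)/\kappa_p$.

**PD Controller.** The gains recommended for reversible chains [Farahmand and Ghavamzadeh, 2021, Proposition 6] satisfy $\kappa_p=1+\kappa_d$. Hence $G=(1+\kappa_d)w/(1+\kappa_dw^2)$ and $\|g\|_1=|G(i)|$, which gives
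$$\gamma_c=\frac{1-\kappa_d}{1+\kappa_d}=\sqrt{1-\gamma^2}.$$
These gains solve every control problem if $\gamma<1/\sqrt2$, and cycle on some problem if $\gamma>1/\sqrt2$. At $\gamma=4/5$, the algorithm is $V_{k+1}=\frac54TV_k-\frac14V_{k-1}$, and $D-\gamma N=(1-w/2)^2$. Its convergence is undecidable.

**PID Controller.** The control experiments of the same paper use $(\kappa_p,\kappa_I,\kappa_d)=(1,0.75,0.4)$, $\alpha=0.05$, $\beta=0.95$, and $\gamma=0.99$. For these gains $|G(i)|>1.46$, so $\gamma_c<0.69$. The Jury test shows that both $D$ and $D-\gamma N$ are stable, so Theorem 5 applies.

## 7 Related Work

The closest analyses of accelerated VI use linear tests. Farahmand and Ghavamzadeh [2021] and Goyal and Grand-Clément [2023] obtain rates for reversible chains, observe divergence on other problems, and suggest the joint spectral radius for control. Our results also cover the Nesterov-type method of the latter paper: written for the extrapolated point, it is (1) with $\kappa_d=0$ and $\alpha\kappa_I=\beta\kappa_p$. Akian et al. [2020] describe the spectra for which affine problems can be accelerated. Lee [2026] gives sufficient conditions, based on the joint spectral radius, for a small momentum to accelerate control on a given MDP. We are not aware of an earlier exact threshold for control with general PID gains.

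Analogous questions have been studied in smooth strongly convex optimization. Lessard et al. [2016] and Goujaud et al. [2025] construct cycles of the heavy-ball method, and Pasechnyuk-Vilensky and Takáč [2026] give an exact dimension-uniform criterion for its convergence. That criterion uses Euclidean inequalities between gradients, which Bellman operators need not satisfy. Our operation $\operatorname{Env}$ plays the role of the interpolation conditions of Taylor et al. [2017]. Theorems 1 and 2 resemble the results of Berger and Wang [1992] and Bochi [2003] for sets of matrices.

Several ingredients are classical. Proposition 3(a) is an eigenvalue calculation, and Proposition 3(b) adapts the necessity of the $\ell_1$ small-gain condition [Dahleh and Ohta, 1988]. The dispersion used in Theorem 4(a) is the one that makes some difference schemes unstable in the maximum norm [Thomée, 1965]. There the growth is polynomial, while here maximization makes it exponential.

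Undecidability for general piecewise affine systems is due to Koiran et al. [1994] and Blondel et al. [2001], among others. Our history coordinate follows the idea of reversible simulation [Bennett, 1973]. Varonka and Watanabe [2025] study exact reachability under the conventional VI, whose convergence is not in question.

## 8 Conclusion

We determined the discount factor up to which given PID gains solve every control problem, and showed how to compute it. It can differ from the thresholds of both linear tests. It also marks the onset of cycles and of undecidability.

Our linear programs have exponential size, and we do not know an efficient method or a general closed form for $\gamma_c$. Another open direction is the threshold for MDPs with a bounded number of states.

## A Computation: Proof of Theorem 2

Let $c^{(n)}$ be the $n$-fold convolution of $(|g_j|)$ with itself. Bellman maps are nonexpansive, so every cascade $\Phi$ of depth $n$ satisfies
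$$\|(\Phi u)_k-(\Phi u')_k\|\le\sum_{j\ge1}c^{(n)}_j\|u_{k-j}-u'_{k-j}\|,\qquad\sum_jc_j^{(n)}\theta^{-j}=\Gamma^n.\tag{2}$$

**The sets $\mathcal K_n$.** Each $\mathcal K_n$ is convex, contains zero, and is invariant under time shifts and the addition of constants, because $G$ and $\operatorname{Env}$ preserve these properties. Also, $\mathcal K\subseteq\operatorname{Env}(\mathcal K)$ and $\operatorname{Env}(\mathcal K_0)=\mathcal K_0$.

If all coordinates of $u$ lie in $\mathcal K_n$, then all coordinates of $Su$ lie in $\operatorname{Env}(\mathcal K_n)$: the maximizing action supplies the witness. Conversely, a signal $y\in\operatorname{Env}(\mathcal K_n)$ with witnesses $v^t$ equals $\max_t(v^t+y_t-v^t_t)$, which is a Bellman map of the witnesses. By induction, $\mathcal K_n$ is the set of scalar outputs of depth-$n$ cascades with $p$-periodic inputs of oscillation at most one. In particular, $\Lambda_{n,p}\le\Lambda_n$.

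**Upper bound.** Fix a cascade, an input $u$ with $\operatorname{osc}(u)\le1$, and two times $k,l$. Let $m=\lfloor p/2\rfloor$. Form a $p$-periodic input whose period consists of the $m$ values of $u$ preceding $k$, followed by the $p-m$ values preceding $l$. By (2), the outputs just after these two blocks are within $\Gamma^n\theta^m$ of the original outputs at $k$ and $l$. Hence $\Lambda^n\le\Lambda_n\le\Lambda_{n,p}+2\Gamma^n\theta^m$.

**Lower bound.** Let $u$ be a scalar $p$-periodic signal with oscillation $A>0$, and put $\bar u=u-\min u$. For $s\not\equiv0\pmod p$,
$$\sum_{i\in\mathbb Z_p}\bar u_i(u_i-u_{i+s})=\frac12\sum_{i\in\mathbb Z_p}(u_i-u_{i+s})^2\ge\frac{2A^2}{p}.\tag{3}$$
Indeed, as $p$ is prime, steps of length $s$ visit every residue. So $\sum_i|u_i-u_{i+s}|\ge2A$, and the Cauchy–Schwarz inequality applies.

Take $u\in\mathcal K_n$ with $A=\Lambda_{n,p}$, which we may assume is positive. Let $c=2A/p^2$. The signal $v_k=\sum_i\bar u_iu_{i+k}/(pA)$ belongs to $\mathcal K_n$. By (3), $v_0-v_s\ge c$ for $s\not\equiv0$. The shifts of $v$ are therefore witnesses for every periodic signal of oscillation at most $c$, so $\operatorname{Env}(\mathcal K_n)\supseteq c\mathcal K_0$.

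It follows that $\mathcal K_{n+j}\supseteq c\mathcal K_j$ for all $j\ge1$. Thus $\Lambda_{(i+1)n}\ge c^iA$ for all $i$, and $\Lambda^n\ge c$. ∎

## B Convergence: Proof of Theorem 1(a)

Let $Se=(T(V^*+e)-V^*)/\gamma$. This is a Bellman map with $S0=0$. Put $\Phi=\gamma GS$. By rescaling, $\Phi^i$ is $\gamma^i$ times a cascade, so $\operatorname{osc}(\Phi^iu)\le2\gamma^i\Lambda_i\|u\|$ for bounded $u$.

Since $\sum_jg_j=1$, we have $\|Gy\|\le\|y\|+\|g\|_1\operatorname{osc}(y)$. Induction gives
$$\|\Phi^nu\|\le q_n\|u\|,\qquad q_n=\gamma^n\Big(1+2\|g\|_1\sum_{i<n}\Lambda_i\Big).\tag{4}$$
As $\gamma\Lambda<1$ and $\Lambda\ge1$, we can fix $n$ with $q_n<1$.

Let $e_k=V_k-V^*$ for all $k\in\mathbb Z$. Then $e=\Phi e+Gb$, where $b_k=0$ for $k\ge0$ and $\|b_k\|\le2\|V^*\|$ for $k<0$. Telescoping and (2) give
$$\|(e-\Phi^ne)_k\|\le2n\Gamma^n\theta^k\|V^*\|\qquad(k\ge0).$$
Now apply (4) to the signal that equals $e$ on $[k-m,k-1]$ and vanishes elsewhere. Bounding the remainder by (2), we get
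$$\|e_k\|\le q_n\max_{1\le j\le m}\|e_{k-j}\|+\sum_{j>m}c_j^{(n)}\|e_{k-j}\|+2n\Gamma^n\theta^k\|V^*\|.$$
Choose $m$ large, and then $\rho\in(\theta,1)$ close to one, so that
$$q=q_n\rho^{-m}+\sum_{j>m}c_j^{(n)}\rho^{-j}<1.$$
Let $C=2n\Gamma^n/(1-q)\ge1$. The bound $\|e_k\|\le C\rho^k\|V^*\|$ holds for $k\le0$, and follows for all $k$ by induction. None of the constants depends on the MDP. ∎

## C Cycles: Proof of Theorem 1(b)

### C.1 Values Relative to a Reference State

We say that $\Psi:\mathbb R^{\mathcal X}\to\mathbb R^{\mathcal X}$ has *weight* $\lambda$ if
$$\Psi(U)(x)=\psi_x(U)-\psi_o(U),$$
where each $\psi_x$, $x\in\mathcal X\cup\{o\}$, is a maximum of finitely many affine functions whose coefficients are nonnegative and sum to at most $\lambda$.

When $\lambda\le\gamma$, this defines an MDP on $\mathcal X\cup\{o\}$. An affine piece $r+\sum_yc_yU(y)$ of $\psi_x$ becomes an action at $x$ with reward $r$. It moves to $y$ with probability $c_y/\gamma$, and to $o$ otherwise. With $U(x)=V(x)-V(o)$, we have $(TV)(x)=\psi_x(U)+\gamma V(o)$. So PID VI satisfies
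$$U=G\,\Psi(U),\qquad(D-\gamma N)V(o)=N\psi_o(U),\tag{5}$$
where $\Psi(U)$ and $\psi_o(U)$ are replaced by zero at negative times.

Call a function *piecewise affine* if it is built from affine functions by linear combinations and maxima. We use three rules.

**(W1) Sums.** If $S$ is a Bellman map, then $\lambda S$ has weight $\lambda$. Weights add when maps are added. Both facts are immediate.

**(W2) Functions of large signals.** Let $h$ be a vector-valued piecewise affine function of $d$ variables. For any states $x_1,\dots,x_d$, any $K\ge1$, and any matrix $B$ with entries in $[-1,1]$, the map
$$U\mapsto B\,h\big(U(x_1)/K,\dots,U(x_d)/K\big)$$
has weight $C_h/K$. Here $C_h$ depends only on $h$.

To see this, write each component as $h_i=h_i^+-h_i^-$, a difference of maxima of affine functions. Adding one linear function to both makes all coefficients nonnegative. Then take
$$\psi_o=\sum_i(h_i^++h_i^-),\qquad\psi_x=\sum_i\big[(1+B_{xi})h_i^++(1-B_{xi})h_i^-\big].$$
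After enlarging $C_h$, these functions are bounded in absolute value by $C_h(1+\max_j|U(x_j)|)$.

**(W3) Switching.** Let $\Psi_t$, $t\in\mathbb Z_p$, have weight $\lambda$, with representing functions $\psi_{t,x}$. Let $\sigma_t$ be linear *scores* with nonnegative coefficients summing to at most $\lambda'$. The functions $\psi_x=\max_t(\sigma_t+\psi_{t,x})$ define a map $\Psi$ of weight $\lambda+\lambda'$. Comparing the two maxima gives
$$\min_t\Psi_t(U)(x)\le\Psi(U)(x)\le\max_t\Psi_t(U)(x).\tag{6}$$
Moreover, $\Psi(U)=\Psi_k(U)$ whenever $\sigma_k(U)-\sigma_t(U)\ge\max_x|\psi_{k,x}(U)-\psi_{t,x}(U)|$ for all $t$.

The next lemma lets us prescribe the past of a run.

**Lemma 7 (Start-up).** *Let $\Psi$ have weight less than $\gamma$. Let $U=GY$, where $Y_k=\Psi(U_k)$ for $k\ge0$. Then there is a finite MDP with discount factor $\gamma$ on which*
$$V_k(x)-V_k(o)=U_k(x)\qquad(x\in\mathcal X,\ k\ge3).$$
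*Its kernel depends only on the gains, $\gamma$, $\Psi$, and a bound on $\sup_{k<0}\|Y_k\|$. If $U_k$ converges and $D-\gamma N$ has no zero in the closed unit disc, then $V_k\to V^*$.*

*Proof.* Let $\eta=D^{-1}Y$, and let $\eta'$ be $\eta$ with its values at negative times set to zero. The signals $Y'=D\eta'$ and $U'=N\eta'=GY'$ vanish for $k<0$. They agree with $Y$ and $U$ for $k\ge3$. It therefore suffices to add the vector $d_k=Y'_k-\Psi(U'_k)$ to the backup at the times $k=0,1,2$. These vectors have a bound $B$ that depends only on the data listed in the lemma.

Add states $y_1,\dots,y_J$ whose relative backups are a constant $R$ at $y_1$, and $\delta U(y_{j-1})$ at $y_j$ for $j\ge2$. This costs weight $\delta$, which we take small and positive. The vectors $\zeta_k=(U_k(y_j)/R)_j$ do not depend on $R$. They satisfy
$$\zeta_k(j)=0\quad(j>k),\qquad\zeta_j(j)=\delta^{j-1}g_1^j\ne0,\qquad\zeta_k(3)\to\delta^2.$$
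Choose $J\ge3$ so that $\zeta_k(3)\ge\delta^2/2$ for all $k>J$. Then, for some $\varepsilon>0$, each of $\zeta_0,\zeta_1,\zeta_2$ is at distance at least $\varepsilon$ from every other $\zeta_k$.

Put $\operatorname{clip}(d,b)=\max(\min(d,b),-b)$. Add to the backup at $x\in\mathcal X$ the function
$$\sum_{i=0}^2\operatorname{clip}\Big(d_i(x),\ B\max\{0,1-\|\zeta-\zeta_i\|/\varepsilon\}\Big),\qquad\zeta=(U(y_j)/R)_j.$$
It equals $d_k(x)$ at the times $k=0,1,2$, and zero afterwards. By (W2), its weight is $O(1/R)$, so the total weight is at most $\gamma$ for large $R$. The function is jointly piecewise affine in $(\zeta,d)$. If we decompose it jointly in (W2), then $d$ enters only the constant terms, which are the rewards.

Under the last hypotheses, all relative values converge, and so does $V_k(o)$ by (5). Since $\sum_jg_j=1$, the limit of $V_k$ is a fixed point of $T$. ∎

### C.2 The Clock

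Fix a rational $\gamma_1\in(\gamma_c,\gamma)$, and choose $\varepsilon>0$ with $\Gamma^\varepsilon\theta^{1/2}<1$. For a large prime $p$ and $n=\lfloor\varepsilon p\rfloor$, Theorem 2 gives $\Lambda_{n,p}\ge\Lambda^n/2$.

Take a cascade and a periodic input attaining $\Lambda_{n,p}$, and let $b$ be the output of $S_1$. We can shift the coordinates of $b$ into $[0,1]$ by changing the rewards of $S_2$. Let layer $i$ of a signal $W$ hold $\gamma_1^{i-1}$ times the output of the first $i$ stages. After rescaling the Bellman maps,
$$W=G(\gamma_1SW+b).$$
Here $S$ is a Bellman map that vanishes on the first layer, and on each later layer depends only on the previous one. The last coordinate $u_k=W_k(x^*)$ has oscillation $A\ge(\gamma_1\Lambda)^n/2$, which is exponentially large in $p$. For rational gains all these data can be taken rational, since they solve a rational linear program.

The *clock* consists of $p$ copies of this system. Copy $i\in\mathbb Z_p$ is meant to hold $W_{k+i}$ at time $k$. Let $x_i^*$ be its last state, and define
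$$\sigma_t(U)=\frac1{p^2A}\sum_{i\in\mathbb Z_p}\bar u_{t+i}\,U(x_i^*).$$
The coefficients are nonnegative and sum to at most $1/p$. When the clock holds its intended values at time $k$, (3) gives
$$\sigma_k-\sigma_t\ge2A/p^3\qquad(t\not\equiv k).\tag{7}$$
This margin tends to infinity with $p$.

*Proof of Theorem 1(b).* Let $\Psi_t$ act on copy $i$ as $\gamma_1S+b_{t+i}$, and combine these maps by (W3). Their representing functions differ by at most one. For large $p$, the weight $\gamma_1+1/p$ is less than $\gamma$, and the margin (7) exceeds one. The intended periodic signal then satisfies $U=G\Psi(U)$ at all times. Lemma 7 gives the MDP, with $x=x_0^*$. ∎

## D Undecidability: Proof of Theorem 5

We keep $\gamma_1$ and the clock of Appendix C.2. We add a memory that simulates a machine and stops the clock when the machine halts.

### D.1 The Machine

There is a fixed two-counter program for which it is undecidable whether it halts from the counter values $(\nu,0)$, given $\nu\in\mathbb N$ [Minsky, 1967]. Encode instruction $q\ge1$ and counters $c_1,c_2$ as
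$$\xi=(q,2^{-c_1},2^{-c_2},s),$$
where $s\in[0,1]$ records the history and is initially zero. Enumerate the boxes $\{q\}\times I_1\times I_2\times[0,1]$, with $I_1,I_2\in\{\{1\},[0,\frac12]\}$, as $B_1,\dots,B_J$.

On a non-halting box $B_j$, one step of the program adds a constant to $q$ and multiplies each counter coordinate by $\frac12$, $1$, or $2$. Let it also replace $s$ by $(s+2j)/(2J+1)$. This is an invertible affine map $F_j$. The images $F_j(B_j)$ are pairwise disjoint boxes, because their last coordinates lie in disjoint intervals.

Choose bounded rational piecewise affine functions $h^{-1},h^0,h^1,\varphi$ with the following properties:

- On every $B_j$, we have $h^0(\xi)=\xi$ and $\varphi(\xi)=1$.
- On a non-halting $B_j$, we have $h^1=F_j$. On a halting box, $h^1=0$.
- On each $F_j(B_j)$, we have $h^{-1}=F_j^{-1}$.
- All four functions vanish when $\|\xi\|\le\frac12$.

To construct them, clip each affine piece by a large multiple of $\max\{0,1-\operatorname{dist}(\xi,\text{box})/\varepsilon\}$, with $\varepsilon$ small, and sum over the boxes.

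Let $\xi_0,\xi_1,\dots$ be the run on input $\nu$. If $\xi_H$ is a halting configuration, set $\xi_n=0$ for $n>H$. Set $\xi_{-1}=h^{-1}(\xi_0)$, and $\xi_n=0$ for $n<-1$. These vectors are bounded uniformly in $\nu$.

### D.2 The Memory

**Lemma 8 (Memory Cell).** *For every rational $K\ge1$ there are a finite ordered set of states, an integer $\tau$, and rational data $(P_j,f_j,v_j)_{j\in\mathbb Z}$ such that:*

1. *$P_j$ is substochastic and strictly lower triangular, and $P_j=0$ for $j\ge0$.*
2. *$\|f_j\|\le1$, and $P_j,f_j,v_j$ all vanish for $|j|>\tau$.*
3. *$v=Gy$, where $y_j=\gamma_1P_jv_j+f_j$, and the last coordinate of $v_0$ equals $K$.*

*Proof.* First ignore the requirement that $v$ vanish at late times. Call the last coordinate of $v_0$ the output. One state with $f_{-1}=\operatorname{sign}g_1$ has output $|g_1|>0$.

Since $\gamma_1\|g\|_1\ge\gamma_1\Lambda>1$, there is $m$ with $\lambda=\gamma_1\sum_{j\le m}|g_j|>1$. Given a cell with output $c$, take $m$ copies. Run copy $j$ earlier by $j$ steps, and multiply its forcing $f$ by $\operatorname{sign}g_j$. Add a state that reads the last state of copy $j$ at time $-j$. The new output is $\lambda c$. Repeat until the output exceeds $K$, and scale $f$ down.

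The resulting input $y$ is supported on finitely many negative times, so $\eta=D^{-1}y$ tends to zero. Let $\eta'$ be $\eta$ cut off after a time $s\ge0$. Then $D\eta'-y$ is supported on $\{s+1,s+2,s+3\}$, and has norm at most one for large $s$. Add it to $f$. The new response $N\eta'$ is finitely supported and agrees with the old one up to time $s$. Since $P_j=0$ for $j\ge0$, property 3 still holds. ∎

Take one cell for each pair $(t,\ell)\in\mathbb Z_p\times\{1,2,3,4\}$. Let $O_t\in\mathbb R^4$ be the values of the last states of the cells $(t,\cdot)$, divided by $K$. At time $k$, represent $t$ by the integer with $|k-t|<p/2$. Define
$$\Psi_k(U)=\begin{cases}\gamma_1SU+b_{k+i}\,\varphi(O_k)&\text{on clock copy }i,\\[2pt] \gamma_1P_{k-t}U+f_{k-t}\,h^{e}(O_k)_\ell&\text{on cell }(t,\ell),\end{cases}$$
where $e=\lfloor t/p\rfloor-\lfloor k/p\rfloor\in\{-1,0,1\}$. Here $S$ and $P_{k-t}$ act within the copy or cell. The map $\Psi_k$ depends only on $k$ modulo $p$.

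By (W1) and (W2), $\Psi_k$ has weight $\gamma_1+C/K$, with $C$ independent of $K$ and $p$. Fix $K$, and with it the cell, so that this weight is less than $\gamma$. Combine the $\Psi_k$ into $\Psi$ by (W3), using the clock's scores. For large $p$, the weight of $\Psi$ is still less than $\gamma$.

The term $\gamma_1SU$ is the same for all $k$. So the differences between the representing functions of the $\Psi_k$ are bounded in terms of the cell values alone, uniformly in $p$.

### D.3 The Run

Assume $p>2\tau$. Let $\hat U_k$ equal $W_{k+i}$ on clock copy $i$, and $v_{k-t}\,\xi_{\lfloor t/p\rfloor}(\ell)$ on cell $(t,\ell)$. Let $\hat Y$ be the corresponding inputs, so that $\hat U=G\hat Y$. The cell inputs are bounded by a constant $B$ independent of $p$ and $\nu$.

Put $k_0=(H+1)p$ if the machine halts, and $k_0=\infty$ otherwise. Along $\hat U$ we have $O_k=\xi_{\lfloor k/p\rfloor}$. For $0\le k<k_0$, this gives $\varphi(O_k)=1$ and $h^e(O_k)=\xi_{\lfloor t/p\rfloor}$. Hence $\hat Y_k=\Psi_k(\hat U_k)$. By (7) and (W3), this equals $\Psi(\hat U_k)$ when $p$ is large.

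Define the actual run by $U=GY$, with $Y_k=\hat Y_k$ for $k<0$ and $Y_k=\Psi(U_k)$ for $k\ge0$. Then $U_k=\hat U_k$ for $k\le k_0$. If the machine does not halt, the clock runs forever and $U_k$ does not converge.

Suppose now that the machine halts. We show that $U_k$ converges. Let $Z$ be the number of states in a cell. Choose $L$, independently of $p$, so large that the numbers
$$\varepsilon_1=B\sum_{j>L}|g_j|,\qquad\varepsilon_{i+1}=\varepsilon_1+\|g\|_1\varepsilon_i$$
satisfy $\varepsilon_Z\le K/2$. Take $p>L+2\tau$.

**Times $k_0\le k\le k_0+L$.** We prove by induction that $Y_k=\Psi_k(U_k)$, that $O_k=0$, and that all cell inputs at time $k$ vanish.

By the induction hypothesis, the cell values are at most $\|g\|_1B$. The deviation $\delta_k$ of the clock from $\hat U_k$ vanishes up to time $k_0$ and satisfies $\delta_k\le\|g\|_1(1+\max_{j<k}\delta_j)$. So it is bounded in terms of $L$, independently of $p$. For large $p$, the margin (7) therefore still gives $\Psi(U_k)=\Psi_k(U_k)$.

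The only cells read by $\Psi_k$ are those with $k\le t\le k+\tau$. Their previous use ended by time $t-p+\tau<k_0$. They have received no input since then, because $\xi_{H+1}=0$ and by the induction hypothesis. So they are zero, and the claim follows.

**Times $k>k_0+L$.** We prove by induction that the $i$-th state of every cell is at most $\varepsilon_i$ in absolute value.

While this holds, $\|O_t\|\le\frac12$ for all $t$. All terms involving $h^e$ or $\varphi$ then vanish in every $\Psi_t$. By (6), the input of a cell state is bounded by the largest absolute value of the earlier states in its cell. Inputs received before $k_0$ contribute at most $\varepsilon_1$ to any value, and those in $[k_0,k_0+L]$ are zero. The recursion for $\varepsilon_i$ closes the induction.

Induction along the order of the states now shows that the cells tend to zero. On the clock, (6) gives $Y_k=\gamma_1SU_k$ for $k>k_0+L$, so its layers converge one after another. Thus $U_k$ converges.

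**The reduction.** Fix one sufficiently large $p$. All requirements on it are independent of $\nu$. Lemma 7 gives MDPs with a common rational kernel such that $V_k\to V^*$ if and only if the machine halts on $\nu$.

The past of $Y$ is rational, and is periodic at all sufficiently negative times. Hence $\eta_0,\eta_1,\eta_2$ in the proof of Lemma 7 are found by solving a nonsingular rational circulant system and running a finite recursion. The rewards are therefore rational and computable from $\nu$. ∎

## E Comparison with the Linear Tests: Proofs

### E.1 Proof of Proposition 3

Bellman maps do not increase oscillation, and $G$ multiplies it by at most $\|g\|_1$. So $\Lambda\le\|g\|_1$. Taking identity maps and $u_k=\frac12\cos\omega k$, with $\omega/2\pi$ irrational, gives $\Lambda_n\ge|G(e^{-i\omega})|^n$. So $\Lambda\ge\|G\|_\infty$.

(a) Triangularizing $\mathcal P^\pi$ shows that
$$\det\big(I-wA_{\rm PID}(\pi)\big)=\prod_\lambda\big(D(w)-\gamma\lambda N(w)\big),\tag{8}$$
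where $\lambda$ ranges over its eigenvalues; compare Farahmand and Ghavamzadeh [2021, Proposition 4]. If $\gamma\|G\|_\infty<1$, no factor vanishes on the closed unit disc. If $\gamma\|G\|_\infty>1$, the image of the open disc under $\gamma G$ is open and connected, contains zero, and leaves the closed disc. It therefore contains a root of unity $1/\lambda$, and $\lambda$ is an eigenvalue of a deterministic cycle.

(b) Let $g^p_j=\sum_{i\equiv j\ (\mathrm{mod}\ p)}g_i$, and choose $p$ with $\gamma\|g^p\|_1\ge1$. Take states $(t,\pm)$, $t\in\mathbb Z_p$, with an action leading from every state to every state. Put $Y_k(t,\pm)=\pm\operatorname{sign}g^p_{t-k}$ and $e=GY$. Then $e_k(k,\pm)=\pm\|g^p\|_1$.

Hence some stochastic policy $\pi_k$, which moves only to these two states, satisfies $Y_k=\gamma\mathcal P^{\pi_k}e_k$. Together with $z=\alpha w(1-w)(1-\kappa_dw)D^{-1}Y$, this is a nonzero periodic solution of the switched error dynamics. ∎

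### E.2 Proof of Theorem 4

**Policy evaluation.** The gains are admissible, since $D=1-(1+\kappa_d-\kappa_p)w+\kappa_dw^2$ with $0<\kappa_d<1$ and $|1+\kappa_d-\kappa_p|<1+\kappa_d$. First let $\kappa_p=\bar\kappa$, and put $m=(1+\kappa_d)/(1-\kappa_d)>1$. Direct calculation gives
$$\frac1{G(e^{-i\omega})}=1-m^2(1-\cos\omega)+im\sin\omega=\exp\big(im\omega+ic\,\omega^3+O(\omega^4)\big),\tag{9}$$
where $c=(m^3-m)/6>0$ and the expansion is at $\omega=0$. The squared modulus is $1+m^2(m^2-1)(1-\cos\omega)^2$, so $\|G\|_\infty=1$.

Decreasing $\kappa_p$ multiplies $1/G-1$ by a factor greater than one. By convexity of the unit disc, $1/G$ stays outside its interior. So $\|G\|_\infty=1$ for all $0<\kappa_p\le\bar\kappa$.

**A small signal that focuses into a peak.** Return to $\kappa_p=\bar\kappa$. For $M\ge2$, consider the normalized Fejér kernel
$$v(x)=\Big(\frac{\sin(Mx/2)}{M\sin(x/2)}\Big)^2=\sum_{|j|<M}\frac{M-|j|}{M^2}e^{ijx}.$$
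We have $0\le v\le1$. There is also an absolute constant $c_0>0$ such that
$$1-v(x)\ge c_0\min(M^2x^2,1)\qquad(|x|\le\pi).$$
This follows from the series for $|x|\le\pi/M$, and from $v\le\frac12$ for the remaining $x$.

Let $\Delta=2\pi/p$ and $n=\lfloor1/(c\Delta^3)\rfloor$. Define the real trigonometric polynomial
$$u(x)=\sum_{|j|<M}\frac{M-|j|}{M^2}\,G(e^{-ij\Delta})^{-n}e^{ijx}.$$
Sampled on the grid $\Delta\mathbb Z$, the functions $u$ and $v$ are $p$-periodic signals with $G^nu=v$. For fixed $M$ and $p\to\infty$, (9) gives $G(e^{-ij\Delta})^{-n}=e^{i(jmn\Delta+j^3)}+o(1)$.

Since $1/2\pi$ is irrational, Weyl's estimate [Weyl, 1916] states that $\sup_x|\sum_{j=0}^Je^{i(jx+j^3)}|=o(J)$. The Fejér weights equal $M^{-2}\sum_{J<M}\mathbf 1[|j|\le J]$. So, for any $\varepsilon>0$, taking first $M$ and then $p$ large gives $\sup_x|u(x)|\le\varepsilon$.

**Maximization rebuilds the small signal from the peak.** Take $\varepsilon\le\min(c_0/64,1/28)$. The function $v$ falls from one to zero on $[0,2\pi/M]$. So for large $p$, some grid point $s$ has $|v'(s)|\ge M/7$.

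Fix a grid point $t$. Bernstein's inequality gives $|u'(t)|\le M\varepsilon$. Since $v$ is even, we can choose a sign and $\lambda\in[0,14\varepsilon]$ so that
$$R(x)=2u(t+x)-\lambda v(x\pm s)$$
has $R'(0)=0$. Now $|R|\le16\varepsilon$, and Bernstein's inequality gives $|R''|\le16\varepsilon M^2$. Therefore, for $|x|\le\pi$,
$$|R(x)-R(0)|\le32\varepsilon\min(M^2x^2,1)\le\tfrac12\big(1-v(x)\big).$$
With $q(x)=\frac12v(x)+\lambda v(x\pm s)$, this implies
$$2u(t+x)-2u(t)\ge q(x)-q(0)\qquad\text{for all }x.$$

The signal $q$ is a convex combination of zero and shifts of $v$. So $v\in\mathcal K_i$ implies $2u\in\operatorname{Env}(\mathcal K_i)$, and hence $2v\in\mathcal K_{i+n}$. The same holds for positive multiples of $v$. Starting from $v\in\mathcal K_0$, we obtain $2^jv\in\mathcal K_{jn}$ for all $j$. Thus $\Lambda\ge2^{1/n}>1$.

By Theorem 2, $\Lambda$ is the supremum of $(2\Lambda_{n,p}/p^2)^{1/n}$ over all $n$ and all primes $p$. Each $\Lambda_{n,p}$ is a supremum, over cascades and periodic inputs, of continuous functions of the gains. So $\Lambda$ is lower semicontinuous, and $\Lambda>1$ persists in a neighbourhood. This proves (a).

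**Part (b).** Here $\kappa_p=\bar\kappa$, so $\gamma_c<1$ by (a). The impulse response is
$$(g_1,\dots,g_6)=\big(\tfrac13,\tfrac13,\tfrac29,\tfrac19,\tfrac1{27},0\big),\qquad g_{j+6}=-g_j/27,$$
so $\|g\|_1=14/13$.

Consider a cascade whose input has oscillation at most one. After one stage, every coordinate $y$ has oscillation at most $\|g\|_1$. Since $g_1>g_3>0$, it also satisfies
$$|y_k-y_{k-2}|\le\tfrac12\sum_j|g_j-g_{j-2}|\le\|g\|_1-g_3.$$
The next Bellman map preserves both bounds. Centre each resulting coordinate $y$ so that $|y|\le\|g\|_1/2$. Since $g_5>-g_7>0$,
$$|g_5y_{k-5}+g_7y_{k-7}|\le(g_5+|g_7|)\tfrac{\|g\|_1}2-|g_7|g_3.$$
Thus $\Lambda^2\le\Lambda_2\le\|g\|_1^2-2|g_7|g_3$, and $\gamma_c>13/14$. ∎

### E.3 Proof of Proposition 6

Let $\rho$ be the spectral radius. We may assume $\rho<1$. By (8) with $\lambda=1$,
$$Q=D-\gamma N=\prod_{i=1}^3(1-\mu_iw),\qquad|\mu_i|\le\rho.$$
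The function $H=(D+\gamma N)/Q$ is analytic on the closed unit disc, with $H(0)=1$ and $H(1)=(1+\gamma)/(1-\gamma)$. By Proposition 3, $\gamma\|G\|_\infty\le1$. So on the unit circle,
$$\operatorname{Re}H=\frac{|D|^2-\gamma^2|N|^2}{|Q|^2}\ge0.$$
By the Fejér–Riesz theorem, $\operatorname{Re}H=|q/Q|^2$ there, for a polynomial $q$ of degree at most three. The mean of $|q/Q|^2$ over the circle is $H(0)=1$.

Put $\mu_4=0$. The Takenaka–Malmquist functions
$$\phi_i(w)=\frac{\sqrt{1-|\mu_i|^2}}{1-\mu_iw}\prod_{j<i}\frac{w-\bar\mu_j}{1-\mu_jw},\qquad i=1,\dots,4,$$
form an orthonormal basis of the space of such quotients $q/Q$. By the Cauchy–Schwarz inequality,
$$\frac{1+\gamma}{1-\gamma}=\Big|\frac{q(1)}{Q(1)}\Big|^2\le\sum_{i=1}^4\frac{1-|\mu_i|^2}{|1-\mu_i|^2}\le1+3\,\frac{1+\rho}{1-\rho}.$$
This rearranges to $\frac1{1-\gamma}\le\frac3{1-\rho}-\frac12$, which gives the claim. ∎
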